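\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Hardness of max-quasinorm tensor completion\\ on hypergraph expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{hypergraph expander, tensor completion, max-quasinorm, hardness of approximation}

\begin{abstract}
Harris and Zhu estimate an order-$t$ tensor from the entries indexed by the walks of a $d$-regular expander, by choosing the consistent tensor of least max-quasinorm. They left the complexity of this program open. For $t=2$ it is a semidefinite program. We prove that for every $t\geq3$ and every large constant $d$, its value is NP-hard to approximate within $d^{(t-2)/4-o(1)}$ on nearly Ramanujan graphs, and within $d^{(t-2)/2-o(1)}$ on general $d$-regular graphs. Filling the missing entries with zeros gives a ratio polynomial in $d$, so for fixed $t$ these bounds are optimal up to the exponent. We also prove that computing the max-quasinorm of a fully known tensor is NP-hard, which answers a question of Ghadermarzy, Plan, and Yilmaz. The main step is a hardness theorem for low-dimensional orthogonal representations of graphs, with a gap nearly linear in the maximum degree.
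\end{abstract}

\maketitle

\section{Introduction}

\subsection{Completion with the max-quasinorm}

A standard way to complete a low-rank matrix is to return the matrix of least max-norm that fits the data. This is a semidefinite program, and it gives a good estimate when the observed entries are the edges of an expander \cite{HSS}. Ghadermarzy, Plan, and Yilmaz \cite{GPY} extended the max-norm to tensors of order $t$ by setting
\[
\|T\|_{\max}=\inf_{T=U^{(1)}\circ\cdots\circ U^{(t)}}\ \prod_{i=1}^t\|U^{(i)}\|_{2,\infty}.
\]
The infimum is over factorizations $T_{x_1,\dots,x_t}=\sum_j\prod_iU^{(i)}_{x_i,j}$, and $\|U\|_{2,\infty}$ is the largest Euclidean norm of a row. We call the product the \emph{value} of the factorization. For $t\geq3$ this defines a quasinorm, the \emph{max-qnorm}.

Harris and Zhu \cite{HZ} gave a deterministic analysis of the resulting estimator. Let $G$ be a $d$-regular graph on $n$ vertices, with second largest absolute eigenvalue $\lambda(G)$. Its $nd^{t-1}$ walks $(x_1,\dots,x_t)$ form the edge set $E$ of a hypergraph expander. Given the entries $T_e$ for $e\in E$, one solves
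\begin{equation}\label{eq:opt}
\OPT=\inf\{\|X\|_{\max}:\ X_e=T_e\text{ for all }e\in E\}.
\end{equation}
Their proof shows that every feasible $X$ satisfies
\begin{equation}\label{eq:HZ}
\frac1{n^t}\|X-T\|_F^2\leq C_t\,\frac{\lambda(G)}{d}\,\bigl(\|X\|_{\max}+\|T\|_{\max}\bigr)^2 .
\end{equation}
Thus $O(n)$ samples suffice for bounded tensors of constant rank and order, and an approximate minimizer would serve almost as well as an exact one.

Whether \eqref{eq:opt} is NP-hard was left open in \cite[Section 1.5]{HZ}, and the follow-up \cite{HLRZ} likewise leaves the complexity of its estimators unresolved. The same question for evaluating $\|T\|_{\max}$ was raised in \cite{GPY}. We answer both.

\subsection{Hardness of related problems}

Tensor rank, spectral norm, and nuclear norm are NP-hard to compute \cite{Has90,HL,FL}. Bri\"et, Buhrman, Lee, and Vidick \cite{BBLV} combined the multilinear Grothendieck inequality with the hardness of XOR games. Their argument shows that linear optimization over the max-qnorm ball is hard to approximate. Since that ball is not convex, the usual equivalence between optimization and membership does not apply. Barak and Moitra \cite{BM} related tensor completion from random entries to the refutation of random formulas. Walks in an expander are much more structured than random entries, and XOR instances supported on them can be approximated well in polynomial time \cite{AJQST}.

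The closest work concerns matrices. Peeters \cite{Pee} reduced graph coloring to low-rank completion, and Hardt, Meka, Raghavendra, and Weitz \cite{HMRW} derived robust versions from conjectures on coloring. Chawin and Haviv \cite{CH} proved that it is NP-hard to distinguish graphs of orthogonality dimension at most $k$ from those of dimension at least $2^{(1-o(1))k/2}$. They later extended their method to approximate matrix completion \cite{CH2}. We need a different kind of gap, one that is nearly linear in the \emph{degree} of the graph and tolerates perturbations of unbounded rank.

\subsection{Main results}

All reductions in this paper are deterministic, and logarithms are to base $2$.

\begin{theorem}\label{thm:main}
For every $t\geq3$ there is $d_0$ with the following property. Fix $d\geq d_0$ and $\Lambda\in[2.1\sqrt d,\,d]$, and let $R=2^{3\sqrt{\log d}}$. Given a $d$-regular graph $G$ with $\lambda(G)<\Lambda$ and values $T_e\in\{0,1\}$ on its walks, it is NP-hard to distinguish between the following cases.
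\begin{itemize}
\item[\textup{(yes)}] The data come from a $0/1$ tensor of rank at most $R$ and max-qnorm at most $R^{(t-2)/2}$.
\item[\textup{(no)}] $\OPT\geq\Lambda^{(t-2)/2}/(\log d)^{3t}$.
\end{itemize}
\end{theorem}

The hardness persists when no entry is missing.

\begin{theorem}\label{thm:full}
For every $t\geq3$, it is NP-hard to compute $\|S\|_{\max}$ for a rational tensor $S\in\bigotimes_{i=1}^t\R^n$, even within a factor $1+n^{-8}$.
\end{theorem}

Both theorems are deduced from a statement about graphs.

\begin{definition}[representation]
A \textbf{$(K,\xi,\rho)$-representation} of a graph $\Gamma$ consists of a set $V'$ of at least half of its vertices, vectors $u_x,v_x$ $(x\in V')$ in a Euclidean space, and a subspace $L$ of dimension at most $K$, such that for all $x\in V'$,
\[
\langle u_x,v_x\rangle=1,\qquad \|u_x\|\leq1,\qquad\|v_x\|\leq\rho,\qquad\dist(v_x,L)\leq\xi,
\]
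and $\langle u_x,v_y\rangle=0$ whenever $x,y\in V'$ are adjacent.
\end{definition}

\begin{theorem}\label{thm:graph}
Fix a sufficiently large integer $K$ and any $\rho\geq1$, and let $\xi=(\log K)^{-2}$. Given a graph $\Gamma$ of maximum degree $O(K\log^5K)$, with an absolute implied constant, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[\textup{(yes)}] $\Gamma$ has a proper coloring with at most $2^{3\sqrt{\log K}}$ colors.
\item[\textup{(no)}] $\Gamma$ has no $(K,\xi,\rho)$-representation.
\end{itemize}
\end{theorem}

\begin{remark}
The degree is optimal up to the logarithmic factor. A graph of maximum degree less than $K$ has a proper $K$-coloring $c$, and $u_x=v_x=e_{c(x)}$ is then a $(K,0,1)$-representation.
\end{remark}

\subsection{Approximation ratio and error guarantees}

The choices $\Lambda=2.1\sqrt d$ and $\Lambda=d$ give the two factors in the abstract. In the other direction, consider the tensor that vanishes outside $E$. It has a factorization with one column per walk, of value at most $d^{t(t-1)/2}\max_e|T_e|\leq d^{t(t-1)/2}\,\OPT$. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time approximation ratio for \eqref{eq:opt} is therefore $d^{\Theta(1)}$ for each fixed $t\geq3$.

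The gap is large enough to cancel the polynomial decay in \eqref{eq:HZ}. Take $\Lambda=2.1\sqrt d$. On yes instances, \eqref{eq:HZ} guarantees error $d^{-1/2+o(1)}$ for the minimizer. However, unless $\mathrm P=\mathrm{NP}$, every polynomial-time algorithm that outputs a feasible factorization must, on some yes instances, output one of value at least $d^{(t-2)/4}/(\log d)^{3t}$. These graphs have $\lambda(G)=\Theta(\sqrt d)$. Inserting that value in \eqref{eq:HZ} gives a bound no better than $(\log d)^{-O(1)}$ for $t=3$, and a bound larger than $1$ for $t\geq4$.

\subsection{Organization of the paper}

Section \ref{sec:construction} describes the constraint systems from which we start. Section \ref{sec:masks} studies sparse observation masks for matrices. Section \ref{sec:graph} combines the two to prove Theorem \ref{thm:graph}. Section \ref{sec:completion} proves Theorems \ref{thm:main} and \ref{thm:full}, and Section \ref{sec:discussion} discusses what remains open. Two lemmas that adapt known arguments are proved in Appendix \ref{sec:appendix}.

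\subsection{Notation}

The symbol $*$ denotes the entrywise product. For a matrix $A$ with singular values $\sigma_l$, we write $\|A\|_{S_p}=(\sum_l\sigma_l^p)^{1/p}$ and $\|A\|_*=\|A\|_{S_1}$. Expectations over finite sets are uniform.

We use standard properties of the matrix max-norm. It is a norm, it does not increase when rows or columns are deleted or repeated, and $\|A*B\|_{\max}\leq\|A\|_{\max}\|B\|_{\max}$. A $k\times k$ matrix satisfies $\|A\|_*\leq k\|A\|_{\max}$. By Grothendieck's inequality, if $\|A\|_{\max}\leq1$, then $A/2$ is a convex combination of rank-one sign matrices.

\section{Construction of pattern systems}\label{sec:construction}

\begin{definition}[pattern system]
A \textbf{pattern system} of arity $q$ consists of disjoint sets of variables $P_1,\dots,P_q$ and a list $\mathcal C$ of constraints. A constraint $c$ specifies variables $p_i(c)\in P_i$ and a pattern $b(c)\in\{0,1\}^q$. A Boolean assignment \textbf{matches} $c$ if it gives $p_i(c)$ the value $b_i(c)$ for all $i$. For $p\in P_i$ and $\beta\in\{0,1\}$, let
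\[
\mathcal C_p^\beta=\{c\in\mathcal C:\ p_i(c)=p,\ b_i(c)=\beta\}.
\]
The system is \textbf{$N_0$-balanced} if $|\mathcal C_p^0|=|\mathcal C_p^1|\leq N_0$ for all $p$.
\end{definition}

\begin{lemma}\label{lem:pcp}
Fix an integer $f\geq1$ and $\delta>0$, and let $q=f^2+2f$. For some constant $N_0$, it is NP-hard to distinguish between the following cases for an $N_0$-balanced pattern system of arity $q$.
\begin{itemize}
\item[\textup{(yes)}] There are $(f^2+1)4^f$ assignments such that every constraint is matched by one of them.
\item[\textup{(no)}] For all sets $W_i\subseteq P_i$ and all $b\in\{0,1\}^q$,
\begin{equation}\label{eq:mixing}
\Bigl|\Pr_c\bigl[p_i(c)\in W_i\ \forall i,\ b(c)=b\bigr]-2^{-q}\Pr_c\bigl[p_i(c)\in W_i\ \forall i\bigr]\Bigr|\leq\delta .
\end{equation}
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{pf:pcp}. It uses a partite form of the test of Samorodnitsky and Trevisan \cite{ST}, analyzed by the methods of \cite{Has01,HW}. Covering all constraints by few assignments is the route to hardness of coloring taken in \cite{FK,Khot}, and label duplication was used for covering in \cite{DK}. For us it is essential that $\delta$ can be chosen after $q$.

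\section{Sparse observation masks}\label{sec:masks}

\begin{definition}[mask]
A bipartite graph with $N$ vertices on each side is a \textbf{$\theta$-mask} if every $N\times N$ matrix $A$ that vanishes on its edges satisfies $\E_{x,y}A_{xy}^2\leq\theta\|A\|_{\max}^2$.
\end{definition}

The spectral argument of \cite{HSS} gives masks of degree $O(\theta^{-2})$. Random graphs do better. The next lemma is a bounded-degree version of the rate of Foygel and Srebro \cite{FS}, and is proved in Appendix \ref{pf:mask}.

\begin{lemma}\label{lem:mask}
For all $N\geq1$ and $0<\theta\leq1/2$, there is a $\theta$-mask of maximum degree $O(\theta^{-1}\log^2(1/\theta))$, with an absolute implied constant.
\end{lemma}

We now show that a nearly low-rank matrix that vanishes on a mask has small max-norm once a few rows and columns are removed. The conclusion does not depend on the lengths of the vectors $v_y$. The reweighting in the proof is a regularized form of one in \cite{CLMMPS}.

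\begin{lemma}\label{lem:trim}
Let $0<\gamma<1$ and $\xi>0$, and suppose that $\langle u_x,v_y\rangle=0$ on the edges of a $\theta$-mask with $\theta=\gamma^2/(4K)$. Suppose also that $\|u_x\|\leq1$ and $\dist(v_y,L)\leq\xi$ for all $x,y$, where $\dim L\leq K$. Then one can discard at most a $\gamma$ fraction of the rows and of the columns of $(\langle u_x,v_y\rangle)_{x,y}$ so that the remaining matrix has max-norm at most $2\xi/\sqrt\gamma$.
\end{lemma}

\begin{proof}
Put $\mu=\xi^2/K$ and $\kappa=2K/\gamma$. For weights $\omega\in[0,1]^N$, let
\[
C_0=\E_y\,\omega_yv_yv_y^\top,\qquad C=C_0+\mu I,\qquad \ell_y=\omega_y\,v_y^\top C^{-1}v_y .
\]
The set of $\omega$ with $\ell_y\leq\kappa$ for all $y$ is compact and contains $0$. Choose $\omega$ in this set to maximize $\sum_y\omega_y$. Raising one weight cannot increase $\ell_y$ for any other $y$, so each $y$ has $\omega_y=1$ or $\ell_y=\kappa$.

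The matrix $C_0C^{-1}$ is bounded above by both $I$ and $C_0/\mu$. Taking its trace on $L$ and on $L^\perp$ gives
\[
\E_y\ell_y=\tr(C_0C^{-1})\leq K+\xi^2/\mu=2K .
\]
Hence at most a $\gamma$ fraction of the columns have $\omega_y<1$. Discard them.

Next discard each row with $u_x^\top Cu_x>2\mu$, and let $\alpha$ be the fraction of such rows. Define $A_{xy}=\sqrt{\omega_y}\langle u_x,v_y\rangle/(u_x^\top Cu_x)^{1/2}$ on these rows, for all $y$, and $A_{xy}=0$ on the other rows. This matrix vanishes on the mask. The identity
\begin{equation}\label{eq:whiten}
\langle u_x,v_y\rangle=\langle C^{1/2}u_x,\,C^{-1/2}v_y\rangle
\end{equation}
shows that $\|A\|_{\max}^2\leq\kappa$. Each discarded row has $\E_yA_{xy}^2=1-\mu\|u_x\|^2/(u_x^\top Cu_x)\geq1/2$. Therefore $\alpha\leq2\theta\kappa=\gamma$.

On the remaining rows and columns, \eqref{eq:whiten} is a factorization of value at most $\sqrt{2\mu\kappa}=2\xi/\sqrt\gamma$.
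\end{proof}

\section{Representations of graphs}\label{sec:graph}

This section proves Theorem \ref{thm:graph}. We use the conflict graph \cite{FGLSS} of a pattern system. As in \cite{Tre}, we replace its complete bipartite subgraphs by sparse ones, here by masks.

\subsection{The reduction}

Let
\[
f=\bigl\lceil\sqrt{\log(16K)}\,\bigr\rceil,\qquad q=f^2+2f,\qquad\gamma=\frac1{8q},\qquad\theta=\frac{\gamma^2}{4K}.
\]
For large $K$ we have $q\leq2\log K$ and
\begin{equation}\label{eq:params}
2^q\geq16K,\qquad16\,\xi q^{3/2}\leq\tfrac14,\qquad(f^2+1)4^f\leq2^{3\sqrt{\log K}}.
\end{equation}
Partition $\{(u,v)\in\R^K\times\R^K:\|u\|\leq1,\ \|v\|\leq\rho\}$ into finitely many \emph{cells} of diameter at most $\xi/(2\rho)$. Let $D$ be the number of ordered pairs of sets of cells. Apply Lemma \ref{lem:pcp} with $\delta=(2D)^{-q}/16$.

The vertices of $\Gamma$ are the constraints. For each variable $p$, join $\mathcal C_p^0$ to $\mathcal C_p^1$ by a $\theta$-mask from Lemma \ref{lem:mask}. Only masks with at most $N_0$ vertices on each side occur, so a fixed list of them is built into the reduction. Each constraint lies in $q$ masks, so the maximum degree is $O(q^3K\log^2K)=O(K\log^5K)$.

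The constraints matched by one assignment form an independent set. By \eqref{eq:params}, a yes instance thus gives a coloring with at most $2^{3\sqrt{\log K}}$ colors.

\subsection{No instances have no representation}

Suppose that \eqref{eq:mixing} holds and that $\Gamma$ has a $(K,\xi,\rho)$-representation. We will find a nearly diagonal matrix of rank at most $K$ and size at least $2K$.

Set $u_c=v_c=0$ for $c\notin V'$, so that orthogonality holds on every edge. For each $p$ and $\beta$, apply Lemma \ref{lem:trim} with rows $\mathcal C_p^\beta$ and columns $\mathcal C_p^{1-\beta}$. Call a constraint \emph{good} if it lies in $V'$ and is never discarded. At least a fraction $1/2-2q\gamma=1/4$ of the constraints are good.

Let $\bar u_c,\bar v_c$ be the projections of $u_c,v_c$ onto $L$, which we regard as a subspace of $\R^K$. The matrices $(\langle u_c,v_{c'}\rangle)$ and $(\langle\bar u_c,\bar v_{c'}\rangle)$ differ by at most $\xi$ in max-norm. Consequently, for every $p$ and $\beta$,
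\begin{equation}\label{eq:local}
\bigl\|(\langle\bar u_c,\bar v_{c'}\rangle)_{c,c'}\bigr\|_{\max}\leq6\xi\sqrt q+\xi
\qquad(c\in\mathcal C_p^\beta\text{ and }c'\in\mathcal C_p^{1-\beta}\text{ good}).
\end{equation}

Define the \emph{type} of a variable $p$ to be the pair $(\mathcal A^0,\mathcal A^1)$, where $\mathcal A^\beta$ is the set of cells that contain $(\bar u_c,\bar v_c)$ for some good $c\in\mathcal C_p^\beta$. The type of a constraint is the list of the types of its $q$ variables. There are at most $D^q$ types of constraints.

If the good constraints of each type had fewer than $2^q/8$ distinct patterns, then \eqref{eq:mixing} would bound the fraction of good constraints by $1/8+D^q2^q\delta<1/4$. Hence there are good constraints $c_1,\dots,c_k$ of a single type, with distinct patterns, where $k\geq2^q/8\geq2K$. The matrix
\[
Z=(\langle\bar u_{c_l},\bar v_{c_{l'}}\rangle)_{l,l'\in[k]}
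\]
has rank at most $K$, and its diagonal entries are at least $1-\xi\geq3/4$.

Fix $i\in[q]$ and let $p=p_i(c_1)$. Each $p_i(c_l)$ has the same type as $p$. So there is a good constraint $c_l'\in\mathcal C_p^{b_i(c_l)}$ whose pair of projections lies in the same cell as that of $c_l$. Replacing every $c_l$ by $c_l'$ changes $Z$ by at most $(\rho+1)\xi/(2\rho)\leq\xi$ in max-norm. By \eqref{eq:local}, the block of $Z$ with rows $\{l:b_i(c_l)=\beta\}$ and columns $\{l':b_i(c_{l'})=1-\beta\}$ therefore has max-norm at most $8\xi\sqrt q$.

Within this block, set to zero the entries whose two patterns differ at some position before $i$. This is entrywise multiplication by an equality matrix, which has max-norm at most $1$. As $i$ and $\beta$ vary, the resulting $2q$ matrices sum to the off-diagonal part $O$ of $Z$, since two distinct patterns have a unique first disagreement. By \eqref{eq:params},
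\[
\|O\|_{\max}\leq16\,\xi q^{3/2}\leq\tfrac14,\qquad\text{and so}\qquad\|O\|_*\leq k/4 .
\]
Finally, let $Q$ be the orthogonal projection onto the kernel of $Z$. Then $\tr Q\geq k/2$, and
\[
0=\tr(ZQ)\geq\tfrac34\tr Q-\|O\|_*\geq k/8 .
\]
This contradiction proves Theorem \ref{thm:graph}.\qed

\section{Tensor completion}\label{sec:completion}

In both proofs, $\Gamma$ is an instance from Theorem \ref{thm:graph} with $\rho=K^t$, on a set $V$ of $N$ vertices. Taking disjoint copies of $\Gamma$ preserves both cases, so we may assume that $N$ is large.

\subsection{Proof of Theorem \ref{thm:main}}

We use a theorem of Alon \cite{Alon}. For each fixed $D\geq3$ and all large $N$ with $ND$ even, a $D$-regular graph on $N$ vertices with second absolute eigenvalue at most $2\sqrt{D-1}+1$ can be constructed in deterministic polynomial time.

\smallskip
\emph{The instance.} Take $K=\lfloor\Lambda/(\log\Lambda)^6\rfloor$, and let $\Xi$ be such a graph on $V$ with $D=36tK$. Its normalized second eigenvalue $\lambda_0$ satisfies $\lambda_0^2\leq9/D=1/(4tK)$.

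Form a graph $G_1$ on $t$ copies $V_1,\dots,V_t$ of $V$. Join $x\in V_1$ to $y\in V_2$ if they are equal or adjacent in $\Gamma$. For $2\leq i<t$, join $V_i$ to $V_{i+1}$ according to $\Xi$. The maximum degree of $G_1$ is $\Delta=O_t(\Lambda/\log\Lambda)<d$.

We embed $G_1$ in an expander. Let $G_0$ be Alon's $d$-regular graph on $n=2d^3tN$ vertices. Greedily choose $tN$ vertices at pairwise distance at least $4$, and identify them with the vertices of $G_1$. For each edge $ab$ of $G_1$, choose previously unused $G_0$-neighbors $a'$ of $a$ and $b'$ of $b$, and replace the edges $aa',bb'$ by $ab,a'b'$. The resulting graph $G$ is simple and $d$-regular, and it contains $G_1$ as an induced subgraph. The change in the adjacency matrix has absolute row sums at most $2\Delta$. For large $d$ this gives
\[
\lambda(G)\leq2\sqrt d+1+2\Delta<\Lambda .
\]
For a walk $e=(x_1,\dots,x_t)$ in $G$, let $T_e=1$ if $x_1\in V_1$ and $x_2\in V_2$ are copies of the same vertex, and let $T_e=0$ otherwise.

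\smallskip
\emph{The yes case.} Let $c$ be a proper coloring of $\Gamma$ with $r\leq R$ colors. For $i=1,2$, let row $x$ of $U^{(i)}$ be $e_{c(x)}\in\R^r$ if $x\in V_i$, and zero otherwise. For $i\geq3$, let every entry of $U^{(i)}$ be $1$. This is a factorization of a feasible $0/1$ tensor, with $r$ columns and value $r^{(t-2)/2}$.

\smallskip
\emph{The no case.} Suppose that a feasible tensor has a factorization of value
\begin{equation}\label{eq:M}
M\leq\frac\xi2\Bigl(\frac K{4t}\Bigr)^{(t-2)/2}.
\end{equation}
Let $w_i(x)$ be the row of $U^{(i)}$ at the copy of $x$ in $V_i$. After rescaling, $\|w_2(x)\|\leq M$, and $\|w_i(x)\|\leq1$ for $i\neq2$. Put $a=\sqrt{t/K}$ and
\[
J=\{j:\ \E_xw_i(x)_j^2>a^2\text{ for some }i\geq3\},
\]
so that $|J|\leq K$. We show that averaging over walks suppresses the coordinates outside $J$.

Write $|w|$ for the entrywise absolute value of $w$. Call $x\in V$ \emph{typical} if
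\[
\bigl\|\E_{z\sim x}|w_i(z)|-\E_z|w_i(z)|\bigr\|\leq a\qquad\text{for all }i\geq3,
\]
where $z\sim x$ ranges over the neighbors of $x$ in $\Xi$. For each $i$, the left side has mean square at most $\lambda_0^2$. Thus at most a fraction $t\lambda_0^2/a^2\leq1/(4t)$ of the vertices are atypical. A typical $x$ satisfies
\begin{equation}\label{eq:typical}
\E_{z\sim x}|w_i(z)_j|\leq2a\qquad(j\notin J,\ i\geq3).
\end{equation}

Let $x_2,\dots,x_t$ be a stationary random walk on $\Xi$, and let $\mathcal E$ be the event that all its vertices are typical. Since $\Pr[\mathcal E]\geq3/4$, the set $V'$ of those $y$ with $\Pr[\mathcal E\mid x_2=y]\geq1/2$ contains at least half of $V$. For $y\in V'$, define
\[
u_y=w_1(y),\qquad v_y=w_2(y)*\E\bigl[w_3(x_3)*\cdots*w_t(x_t)\bigm|x_2=y,\ \mathcal E\bigr].
\]
If $x,y\in V'$ are equal or adjacent in $\Gamma$, then $\langle u_x,v_y\rangle$ is an average of observed entries. It equals $1$ in the first case and $0$ in the second. Also $\|u_y\|\leq1$ and $\|v_y\|\leq M\leq\rho$.

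For $j\notin J$, apply \eqref{eq:typical} successively to the averages over $x_t,x_{t-1},\dots,x_3$. Conditioning on $\mathcal E$ costs a factor of at most $2$, so $|(v_y)_j|\leq2(2a)^{t-2}|w_2(y)_j|$. By \eqref{eq:M},
\[
\dist(v_y,\R^J)\leq2(2a)^{t-2}M\leq\xi .
\]
We have found a $(K,\xi,\rho)$-representation, which is impossible. Hence $\OPT$ is at least the right side of \eqref{eq:M}. That quantity is $\Omega_t\bigl(\Lambda^{(t-2)/2}(\log d)^{-3t+4}\bigr)$, which proves the theorem for large $d$.\qed

\begin{remark}
A greedy coloring of $\Gamma$ shows that all these instances have $\OPT\leq\Lambda^{(t-2)/2}$. The analysis of the no case is thus tight up to a power of $\log d$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:full}}

We make an entry adjustable by adding a rank-one slice supported on it, as in H\aa stad's reduction for tensor rank \cite{Has90}. The work lies in showing that this is stable for the max-qnorm. Let $K$ be a constant that is large in terms of $t$, and let $r=\lfloor2^{3\sqrt{\log K}}\rfloor$.

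\smallskip
\emph{The instance.} Let $\Omega\subseteq V^2$ consist of the pairs that are equal or adjacent in $\Gamma$. Let $W=V\times\{0,1\}$, and identify $V$ with $V\times\{0\}$. Let $F\subseteq W^2$ consist of the pairs $((x,i),(y,j))$ such that either $i=j$ and $(x,y)\notin\Omega$, or $i\neq j$ and $(x,y)\in\Omega$. Each row and each column contains exactly $N$ elements of $F$, so $m=|F|=2N^2$. Put $\tau=m^{-7}$, and choose a rational $\varepsilon\in[\varepsilon_0/2,\varepsilon_0]$, where
\[
\varepsilon_0=\frac{(\tau m)^{(t-1)/2}}{4Nr^{(t-2)/2}} .
\]
The first three modes of $S$ are indexed by $W$, $W$, and $F\cup\{0\}$, and each further mode has one index. Set
\[
S_{x,y,g}=\mathbf 1\{g=(x,y)\}\quad(g\in F),\qquad S_{x,y,0}=\varepsilon\,\mathbf 1\{x=y\in V\}.
\]
Padding with zeros to side length $n=m+1$ does not change the max-qnorm.

Let $M_0=Nm^{(t-3)/2}$. We show that $\|S\|_{\max}\leq M_0(1+\tau)^{(t-1)/2}$ in the yes case, and that $\|S\|_{\max}\geq M_0(1+2\tau)^{(t-1)/2}$ in the no case. The ratio of these bounds is at least $1+\tau/2$, which suffices.

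\smallskip
\emph{The yes case.} Use one column $e_x\circ e_y\circ e_g\circ1\circ\cdots\circ1$ for each $g=(x,y)\in F$. The squared row norms are then $N$ in modes $1$ and $2$, at most $1$ in mode $3$, and $m$ in the other modes.

Add one column for each of the $r$ colors. In modes $1$ and $2$ it is $\sqrt{\tau N}$ times the indicator of the color class. In mode $3$ it is $\varepsilon/(2\varepsilon_0\sqrt r)$ times $e_0$, and in the other modes it is $\sqrt{\tau m/r}$. These columns put $\varepsilon$ in slice $0$ at each pair in $V^2$ of equal color.

Every such off-diagonal pair $g$ lies in $F$. Cancel it by giving row $0$ of $U^{(3)}$ the entry $-\varepsilon$ in column $g$. That row then has squared norm at most $1/4+m\varepsilon^2\leq1$. The value of the factorization is at most $M_0(1+\tau)^{(t-1)/2}$.

\smallskip
\emph{The no case.} Suppose that $S$ has a factorization of value at most $M_0(1+2\tau)^{(t-1)/2}$. Rescale it so that the rows of $U^{(3)}$ have norm at most $1$, and $\|U^{(i)}\|_F^2\leq m(1+2\tau)$ for $i\neq3$. Let $n_{ij}$ be the norm of column $j$ of $U^{(i)}$, omitting row $0$ when $i=3$. Order the columns so that $s_j=\prod_in_{ij}$ is nonincreasing. With $p=2/t$, H\"older's inequality gives
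\begin{equation}\label{eq:holder}
\sum_js_j^p\leq m(1+2\tau).
\end{equation}

We first show that the columns $j>m$ are small. Write the slices $g\in F$ as the rows of a matrix $\Pi$. These rows are orthonormal. Let $\Pi_0$ be the contribution of the first $m$ columns to $\Pi$, and let $\sigma=\sum_{j>m}s_j$, so that $\|\Pi-\Pi_0\|_*\leq\sigma$. We use the subadditivity of $\|\cdot\|_{S_p}^p$ for $p\leq1$, and Mirsky's inequality $\sum_l|\sigma_l(A)-\sigma_l(B)|\leq\|A-B\|_*$; see \cite{Bha}. They give
\begin{equation}\label{eq:head}
\sum_{j\leq m}s_j^p\geq\|\Pi_0\|_{S_p}^p\geq\sum_{l\leq m}\min\{\sigma_l(\Pi_0),1\}\geq m-\sigma .
\end{equation}
Subtracting this from \eqref{eq:holder} yields $\sum_{j>m}s_j^p(1-s_j^{1-p})\leq2m\tau$. For $j>m$ we have $s_j^p\leq m(1+2\tau)/(m+1)\leq1-1/(2m)$, and hence $s_j^{1-p}\leq s_j^{p/2}\leq1-1/(4m)$. Therefore
\[
\sum_{j>m}s_j^p\leq8m^2\tau,\qquad\sigma\leq(8m^2\tau)^{3/2}\leq\tau .
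\]

Now let $h_i=m^{-1}\sum_{j\leq m}n_{ij}^2$. By \eqref{eq:head} and H\"older's inequality, $\prod_ih_i\geq(1-\tau)^t$. Each $h_i$ is at most $1+2\tau$, so each is at least $1-(3t-2)\tau$. Thus
\begin{equation}\label{eq:tail}
\sum_{j>m}n_{ij}^2\leq3t\tau m\qquad\text{for all }i.
\end{equation}

Split slice $0$ as $Y_0+Y$, the contributions of the columns $j\leq m$ and $j>m$. Row $0$ of $U^{(3)}$ has norm at most $1$. So \eqref{eq:tail}, subadditivity, and H\"older's inequality give
\[
\|Y\|_{S_p}\leq(3t\tau m)^{(t-1)/2}\leq\varepsilon aN,\qquad\text{where } a=8(3t)^{(t-1)/2}r^{(t-2)/2}=K^{o(1)} .
\]
In particular $\|Y_0\|_F\leq\varepsilon\sqrt N+\|Y\|_F\leq2\varepsilon aN$.

The rows of $\Pi_0$ and the matrix $Y_0$ lie in the span of the same $m$ rank-one matrices. All $m$ singular values of $\Pi_0$ are at least $1-\tau$. Hence $Y_0=\Pi_0^\top z$ for some $z$ with $\|z\|\leq2\|Y_0\|_F$. Since $\Pi^\top z$ is supported on $F$, the part $Y_1$ of $Y_0$ outside $F$ has $\|Y_1\|_F\leq\tau\|z\|\leq4\tau\varepsilon aN$. For large $N$ this implies $\|Y_1\|_*\leq\varepsilon$.

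Let $B$ be the restriction of $(Y+Y_1)/\varepsilon$ to $V\times V$. It has ones on the diagonal and zeros on the edges of $\Gamma$. The singular values of $Y$ after the first $K$ sum to at most $K^{-(t-2)/2}\|Y\|_{S_p}$. Therefore $B=B_0+B_1$, where
\[
\operatorname{rank}B_0\leq K,\qquad\|B_i\|_*\leq\nu_iN,\qquad\nu_0=a,\qquad\nu_1=2aK^{-(t-2)/2}.
\]

By the singular value decomposition, $(B_i)_{xy}=\langle u^i_x,v^i_y\rangle$ with $\E_x\|u_x^i\|^2\leq1/16$ and $\E_x\|v_x^i\|^2\leq16\nu_i^2$, and with $u^0_x,v^0_x\in\R^K$. Four applications of Markov's inequality show that at least half of the vertices have $\|u_x^i\|^2\leq1/2$ and $\|v_x^i\|\leq12\nu_i$ for both $i$. For large $K$ we have $12\nu_1\leq\xi$ and $12(\nu_0+\nu_1)\leq\rho$. The vectors $u_x=(u_x^0,u_x^1)$ and $v_x=(v_x^0,v_x^1)$ then form a $(K,\xi,\rho)$-representation, a contradiction.\qed

\section{Discussion}\label{sec:discussion}

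The tensors in the yes case of Theorem \ref{thm:main} have the form $A\circ\mathbf 1\circ\cdots\circ\mathbf 1$ for a matrix $A$. A single constant mode thus turns a semidefinite program into a problem that is hard to approximate within a power of $d$. Each such mode charges $\sqrt r$ for using $r$ columns, and expansion prevents a factorization from avoiding this charge by using different columns in different parts of the graph.

Our bounds are worst-case statements about the program \eqref{eq:opt}. They do not conflict with the experiments on random tensors in \cite{HZ}. They also give no lower bound on the mean squared error of efficient estimators, since our data are nonzero on only a small fraction of the indices.

Two quantitative questions remain open. On general regular graphs, the optimal exponent of $d$ in the approximation ratio lies between $(t-2)/2$ and $t(t-1)/2$, and we do not know whether it is linear or quadratic in $t$. For a fully known tensor, we do not know whether the max-qnorm can be approximated within a constant factor.

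\appendix

\section{Supplemental proofs}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:pcp}}\label{pf:pcp}

A Label Cover instance is a biregular bipartite graph with a map $\pi_{uv}:\Sigma'\to\Sigma$ on each edge $uv$. A labeling assigns $\ell_u\in\Sigma$ to each left vertex and $\ell_v\in\Sigma'$ to each right vertex. It satisfies $uv$ if $\pi_{uv}(\ell_v)=\ell_u$. For every $\eta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which at most an $\eta$ fraction of the edges can be satisfied, with alphabets and degrees bounded in terms of $\eta$ \cite{Raz,Fei}. Put $s=f^2+1$ and $\eta=\delta^2/s$.

\smallskip
\emph{The system.} There are $q$ disjoint parts. For $i\in[f]$, the part $P_i$ is a copy of the set of pairs $(u,x)$ with $x\in\F_2^\Sigma$. For $i,j\in[f]$, the parts $P'_j$ and $P_{ij}$ are copies of the set of pairs $(v,y)$ with $y\in\F_2^{\Sigma'\times[s]}$. We extend $\pi_{uv}$ to $\Sigma'\times[s]$ by ignoring the second coordinate.

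To draw a constraint, choose a uniform left vertex $u$, independent uniform neighbors $v_1,\dots,v_f$, uniform strings $x_i,y_j$, and uniform bits $b_i,b'_j,e_{ij}$. Choose also independent noise strings $\nu_{ij}\in\F_2^{\Sigma'\times[s]}$. Independently for each $\ell\in\Sigma'$, the row $\nu_{ij}(\ell,\cdot)$ is zero with probability $1/2$ and is otherwise a uniform standard basis vector. Put
\[
z_{ij}=y_j+x_i\circ\pi_{uv_j}+\nu_{ij}+e_{ij}\mathbf 1 ,
\]
where $\circ$ here denotes composition. The constraint demands the value $b_i$ at $(u,x_i)\in P_i$, the value $b'_j$ at $(v_j,y_j)\in P'_j$, and the value $b_i+b'_j+e_{ij}$ at $(v_j,z_{ij})\in P_{ij}$.

List all outcomes, generating each noise row from a uniform element of $[2s]$. Each variable occurs a bounded number of times. Given the variables of a constraint, each demanded bit is uniform, so the system is balanced.

\smallskip
\emph{The yes case.} Fix a satisfying labeling. For $h\in[s]$ and $\alpha,\alpha'\in\F_2^f$, consider the assignment given on $P_i$, $P'_j$, and $P_{ij}$ respectively by
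\[
x(\ell_u)+\alpha_i,\qquad y(\ell_v,h)+\alpha'_j,\qquad y(\ell_v,h)+\alpha_i+\alpha'_j .
\]
For any constraint, each of the $f^2$ rows $\nu_{ij}(\ell_{v_j},\cdot)$ has at most one nonzero entry. Choose $h$ at which all of them vanish. Then $\alpha_i=x_i(\ell_u)+b_i$ and $\alpha'_j=y_j(\ell_{v_j},h)+b'_j$ give a matching assignment. There are $s4^f$ assignments in total.

\smallskip
\emph{The no case.} By Fourier inversion on $\F_2^q$, it suffices to show that $|I|\leq\delta$ for every nonzero $a\in\F_2^q$, where
\[
I=\E_c\Bigl[(-1)^{a\cdot b(c)}\prod_{l=1}^q\mathbf 1\{p_l(c)\in W_l\}\Bigr].
\]
Write $a\cdot b(c)$ as a nonzero linear form in the bits $b_i,b'_j,e_{ij}$. If it involves some $b_i$ or $b'_j$, then $I=0$, because the variables of $c$ do not depend on these bits. Otherwise, by symmetry, assume that it involves $e_{11}$.

Let $\omega$ comprise all random choices other than $u,v_1,x_1,y_1,\nu_{11},e_{11}$, and write $v=v_1$. Given $u$, the choices $v$ and $\omega$ are independent. Grouping factors gives
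\[
I=\E\bigl[\phi_{u,\omega}(x_1)\,\psi_{u,v,\omega}(y_1)\,(-1)^{e_{11}}g_v(z_{11})\bigr].
\]
Here $g_v$ is the factor from $P_{11}$, the function $\psi$ collects the factors from $P'_1$ and from $P_{i1}$ with $i\geq2$, and $\phi$ collects all the others. The three functions are bounded by $1$, and $\phi$ does not depend on $v$.

For $S\subseteq\Sigma'\times[s]$, let $\bar S$ be its projection to $\Sigma'$. Let $\pi_2(S)$ be the set of labels with an odd number of $\pi_{uv}$-preimages in $S$. A set of $k$ positions in one noise row has Fourier multiplier $1-k/s$. So the multiplier $\zeta_S$ of $S$ lies in $[0,(1-1/s)^{|\bar S|}]$, and $\zeta_S^2\leq s/|\bar S|$. Expanding $g_v$ in its Fourier series, we obtain
\[
I=\E\sum_{|S|\text{ odd}}\hat\phi(\pi_2(S))\,\hat\psi(S)\,\hat g_v(S)\,\zeta_S .
\]
The Cauchy--Schwarz inequality and $\sum_S\hat\psi(S)^2\leq1$ then give
\[
I^2\leq s\,\E\sum_{|S|\text{ odd}}\hat\phi(\pi_2(S))^2\,\hat g_v(S)^2/|\bar S| .
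\]

Now label the vertices at random. A right vertex $v$ picks $S$ with probability $\hat g_v(S)^2$ and takes a uniform element of $\bar S$. A left vertex $u$ draws $\omega$, picks $S'$ with probability $\hat\phi_{u,\omega}(S')^2$, and takes any element of $S'$. If no set or the empty set is picked, the label is arbitrary.

If $|S|$ is odd and $S'=\pi_2(S)$, then $S'$ is nonempty, and the edge is satisfied with probability at least $1/|\bar S|$. Some labeling therefore satisfies at least an $I^2/s$ fraction of the edges. Hence $I^2\leq s\eta=\delta^2$.\qed

\subsection{Proof of Lemma \ref{lem:mask}}\label{pf:mask}

Let $\ell=\lceil\log(1/\theta)\rceil$. For $\tau\in\{2^{-1},\dots,2^{-\ell}\}$, put
\[
p_\tau=\frac{\theta}{8\ell\tau^2}\geq\frac\theta{2\ell},\qquad m_\tau=\lceil C_1\ell/\tau^2\rceil,
\]
where the absolute constant $C_1$ is chosen so that $2e^{-C_1\ell/32}\leq\theta/(40\ell)$. Let $\mathcal Z_\tau$ be the family of sets $\{(x,y):|\tilde A_{xy}|>\tau/2\}$, where $\tilde A$ is twice an average of $m_\tau$ rank-one sign matrices. Then $|\mathcal Z_\tau|\leq4^{m_\tau N}$.

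Draw $DN$ independent uniform pairs from $[N]^2$, where $D=\lceil C_2\ell^2/\theta\rceil$. Delete each sample that has an endpoint in more than $6D$ other samples. The remaining samples form a graph of maximum degree at most $6D+1$. If the absolute constant $C_2$ is large, then each of the following holds with probability at least $3/4$.
\begin{enumerate}
\item At most a $\theta/(20\ell)$ fraction of the samples are deleted.
\item For every $\tau$, each $Z\in\mathcal Z_\tau$ of density at least $0.9p_\tau$ contains more than a $0.45p_\tau$ fraction of the samples.
\end{enumerate}
For (1), a given sample is deleted with probability at most $2\cdot2^{-6D}$, and Markov's inequality applies. For (2), the Chernoff bound limits the failure probability to $\sum_\tau4^{m_\tau N}e^{-p_\tau DN/9}\leq1/4$. Fix an outcome with both properties.

Suppose that $A$ vanishes on the graph, $\|A\|_{\max}\leq1$, and $\E A_{xy}^2>\theta$. We have
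\[
A_{xy}^2\leq\theta/2+\sum_\tau4\tau^2\,\mathbf 1\{|A_{xy}|>\tau\},
\]
so for some $\tau$ the set $\{|A_{xy}|>\tau\}$ has density at least $p_\tau$.

Write $A/2$ as a convex combination of rank-one sign matrices, and let $\tilde A$ be twice the average of $m_\tau$ independent draws from it. Call a pair \emph{wrong} if $|\tilde A_{xy}-A_{xy}|\geq\tau/2$. By Hoeffding's inequality, each pair is wrong with probability at most $2e^{-m_\tau\tau^2/32}\leq p_\tau/20$. Hence for some $\tilde A$, the wrong pairs form at most a $p_\tau/10$ fraction of $[N]^2$ and also of the samples.

The corresponding set $Z\in\mathcal Z_\tau$ has density at least $0.9p_\tau$. Every sample in $Z$ is wrong or deleted, so $Z$ contains at most a $p_\tau/5$ fraction of the samples. This contradicts (2).\qed

\end{document}
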